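\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title[Constructive existence of Nash equilibrium]{Constructive existence of Nash equilibrium in arc-free finite strategic games, and an exact criterion for semialgebraic classes of games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove in Bishop's constructive mathematics, without Markov's principle or the fan theorem, that a finite game with real payoffs has a Nash equilibrium if every path of profiles with distinct endpoints contains a profile at which some player can gain. More generally, we determine the classes of games, of fixed format and semialgebraic over the real algebraic numbers, for which Nash's theorem is constructively provable when membership in the class is read positively. For a class of dimension $d$, the condition is that each of its games has an equilibrium which is essential of order $d$ relative to the class. This condition is decidable, and the order $d$ cannot be lowered in general.
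\end{abstract}

\maketitle

\section{Introduction}
Nash's theorem \cite{nash} for real payoffs is not provable in Bishop's constructive mathematics (BISH). Already for zero-sum games it implies the lesser limited principle of omniscience, LLPO, which says that $a\le 0$ or $a\ge 0$ for every real $a$ \cite{bridges}\footnote{The fixed point theorems of Brouwer and Kakutani are equivalent to LLPO, see \cite{hend}. Sperner's lemma gives approximate fixed points \cite{dalen}. The degree of non-computability of finding an equilibrium of an arbitrary game is studied in \cite{pauly} for two players and in \cite{cp} for more players.}. One therefore asks for which games an exact equilibrium can be constructed. Berger and Svindland \cite{bs}, confirming a conjecture of Bridges \cite{bridges}, treated two-person zero-sum games with at most one solution. For any number of players, Tanaka \cite{tanaka} stated an existence theorem under \emph{sequential local non-constancy}, a local uniqueness condition modelled on \cite{bbs}. Classically, each of these hypotheses forces the set of equilibria to be finite.

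Our Theorem \ref{main} answers the question for every class of games of a fixed format that is defined by polynomial conditions with real algebraic coefficients. Membership of a real game in a class is read positively, as in Definition \ref{member}. If the class has dimension $d$, then BISH proves that all its games have equilibria exactly when each of its algebraic games has an equilibrium that is \emph{essential of order $d$} relative to the class. This can be decided by a finite computation. When it fails, the existence statement contradicts Brouwer's continuity principle.

We give two applications. Theorem \ref{arc} says that a game has an equilibrium if it is \emph{arc-free}, that is, if every path of profiles with distinct endpoints contains a profile at which some player can gain. This is a pointwise form of finiteness of the equilibrium set, and it requires no covering, modulus, bound on the number of equilibria, or boundary condition. Corollary \ref{index} goes beyond finite equilibrium sets. For each fixed format and each $l\ge2$, it allows any continua of equilibria whose indices are multiples of $l$.

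The relation to \cite{tanaka} needs some care. Step (3) of the proof there selects, from a finite covering, a set on which an infimum vanishes, and this is not a constructive inference. In fact the theorem of \cite{tanaka}, taken literally, implies a principle that is underivable in a standard formal system for BISH (Proposition \ref{literal} and the Appendix). Our Corollary \ref{tan} recovers that theorem under Markov's principle. It also recovers it with no added principle when the hypothesis is taken to be the property asserted at the end of the proof of \cite[Lemma 4]{tanaka}.

Several ingredients are known. Essential equilibria are due to Wu and Jiang \cite{wj}, and our Lemma \ref{remove} iterates a patching argument for inessential fixed points that goes back to Fort \cite{fort}. Iterated lower limits of a correspondence are Brown's derived mappings \cite{brown}. The connection between computability of a relation and lower semicontinuous subrelations comes from Brattka and Hertling \cite{bh}; see also \cite{pz}. Generic continuity of semialgebraic correspondences is studied in \cite{dp}. Finally, the methods of \cite{blmp} compute a fixed point of a map with finitely many fixed points, with a classical proof of termination. What Theorem \ref{arc} adds to this is a constructive proof from a pointwise hypothesis.

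Section 2 contains the facts about semialgebraic sets that we need. Section 3 contains the theorems and two examples. Unless we say otherwise we reason in BISH, with dependent choice, as in \cite{bb} and \cite{bv}.

\section{Semialgebraic correspondences}\label{sec2}
We use the maximum norm, and $x\neq y$ means $|x-y|>0$. Let $\A$ be the field of real algebraic numbers. It is countable and real closed, and its order is decidable. A \emph{semialgebraic set} is a subset of some $\A^k$ given by a first-order formula of ordered fields with parameters in $\A$. A map or correspondence is semialgebraic if its graph is. For such objects, topological notions and intervals are understood within $\A$. Thus ``closed'' and ``continuous'' are first-order properties, and $\overline X$ is the closure of $X$ in $\A^k$.

The following standard facts are effective consequences of quantifier elimination and cylindrical decomposition \cite[Chapters 2, 3, 5 and 11]{bpr}. Let $K$ be a closed bounded semialgebraic set.
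\begin{enumerate}
\item[(A1)] First-order statements about $\A$ are decidable, so classical logic may be applied to them. A nonempty bounded semialgebraic subset of $\A$ has a supremum and an infimum in $\A$. A semialgebraic set is finite if and only if all its points are isolated, and then they can be listed.
\item[(A2)] A continuous semialgebraic function on a closed bounded semialgebraic set is uniformly continuous. If its values are positive, it has a positive lower bound.
\item[(A3)] The dimension of a finite union is the largest of the dimensions, and $\dim\overline X=\dim X$. If $X$ is nonempty, then $\dim(\overline X\setminus X)<\dim X$. Here $\dim\emptyset=-1$.
\item[(A4)] If $X$ and $\Gamma\subset X\times K$ are semialgebraic, then $X$ has a partition into finitely many semialgebraic cells $D$ such that each $\Gamma\cap(D\times K)$ is a finite union of sets
\[\{(H,h(H,u)):\ H\in D,\ u\in(0,1)^e\},\]
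where $e\ge0$ and $h$ is continuous, semialgebraic, and injective in $u$.
\end{enumerate}
The maps in (A4) are obtained by rescaling the bounded bands of a cylindrical decomposition to $(0,1)$.

For a semialgebraic set $X\subset\A^k$ put
\[\rho(x,X)=\min\Bigl(1,\ \inf_{y\in X}|x-y|\Bigr),\qquad \rho(x,\emptyset)=1.\]
For nonempty $X$ the infimum exists at algebraic $x$ by (A1). It is $1$-Lipschitz in $x$, so it exists at every $x\in\R^k$. Hence the closure $\widehat X$ of $X$ in $\R^k$ is complete and located.

Let $F$ be a semialgebraic correspondence from $X$ to $K$, possibly with empty values. It is \emph{lower semicontinuous} at $H\in X$ if, for every $p\in F(H)$, we have $\rho(p,F(H'))\to0$ as $H'\to H$ in $X$.

\begin{lem}\label{generic}
Let $X$ be nonempty. There is a closed semialgebraic set $Z\subset\overline X$ with $\dim Z<\dim X$ and the following properties.
\begin{enumerate}
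\item $F$ is lower semicontinuous at every point of $X\setminus Z$.
\item If all values of $F$ are infinite, there is a continuous semialgebraic map $\gamma:(X\setminus Z)\times[0,1]\to K$ with $\gamma(H,t)\in F(H)$ and $\gamma(H,0)\ne\gamma(H,1)$ for all $H$ and $t$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply (A4) to the graph of $F$, and let $Z$ be the closure of $\bigcup_D(\overline D\setminus D)$. By (A3), $\dim Z<\dim X$. A point of $D\setminus Z$ is not in the closure of any other cell, so $D\setminus Z$ is open in $X$. If $H\in D\setminus Z$ and $p\in F(H)$, then $p=h(H,u)$ for some $h$ and $u$ as in (A4), and $h(H',u)\in F(H')$ tends to $p$ as $H'\to H$. This proves (1). Under the assumption of (2), each cell has a map $h$ with $e\ge1$. On $D\setminus Z$ put $\gamma(H,t)=h(H,(\frac{1+t}{3},\frac12,\dots,\frac12))$.
\end{proof}

Suppose now that $F$ has closed values. Its \emph{derived correspondences} are defined by $F_0=F$ and
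\begin{equation}\label{derive}
\begin{split}
\omega_k(H,p)&=\inf_{\delta>0}\ \sup\{\rho(p,F_k(H')):\ H'\in X,\ |H'-H|<\delta\},\\
F_{k+1}(H)&=\{p\in K:\ \omega_k(H,p)=0\}.
\end{split}
\end{equation}
These objects are semialgebraic. The function $\omega_k$ is $1$-Lipschitz in $p$, so every $F_k$ has closed values. Taking $H'=H$ shows that $F_{k+1}(H)\subset F_k(H)$. Equality holds exactly when $F_k$ is lower semicontinuous at $H$.

Two further properties follow by induction on $k$. A lower semicontinuous subcorrespondence of $F$, defined on a relatively open part of $X$, is contained there in every $F_k$. If $X$ is replaced by a subset, the sets $F_k(H)$ at points of that subset can only grow.

\begin{lem}\label{stable}
If $\dim X=d\ge0$, then $F_{d+1}=F_d$. Thus $F_d$ is lower semicontinuous on $X$.
\end{lem}
\begin{proof}
For $k=0,\dots,d$ we construct a closed semialgebraic set $Z_k$ with $\dim Z_k<d-k$ such that $F_{k+1}=F_k$ on $X\setminus Z_k$. This suffices, since $Z_d$ is empty. Lemma \ref{generic} provides $Z_0$.

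Given $Z_k$ with $k<d$, let $Y=X\cap Z_k$. On the relatively open set $X\setminus Y$ we have $F_{k+1}=F_k$, and therefore $F_{k+2}=F_{k+1}$. If $Y$ is empty, take $Z_{k+1}=\emptyset$. Otherwise obtain $Z_{k+1}$ by applying Lemma \ref{generic} to the restriction of $F_{k+1}$ to $Y$.

Let $H\in Y\setminus Z_{k+1}$ and $p\in F_{k+1}(H)$. As $H'\to H$ within $Y$, we have $\rho(p,F_{k+1}(H'))\to0$ by the choice of $Z_{k+1}$. As $H'\to H$ within $X\setminus Y$, we have
\[\rho(p,F_{k+1}(H'))=\rho(p,F_k(H'))\to0,\]
because $p\in F_{k+1}(H)$. Hence $p\in F_{k+2}(H)$.
\end{proof}

\section{Nash equilibria of finite strategic games}\label{sec3}
Fix a \emph{format}, consisting of a number $n$ of players and pure strategies $s_{i1},\dots,s_{im_i}$ for each player $i$. A game is identified with its payoff table $G\in\R^M$, where $M=nm_1\cdots m_n$. Let $\bP$ be the product of simplices formed by the profiles of mixed strategies, and let $\bP_\A$ be its dense subset of algebraic points. Writing $\pi_i$ for the expected payoff of player $i$ in $G$, define the gains and the \emph{regret} by
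\[v_{ij}(G,p)=\max(\pi_i(s_{ij},p_{-i})-\pi_i(p),0),\qquad r(G,p)=\max_{i,j}v_{ij}(G,p).\]
A Nash equilibrium is a profile with regret $0$. Note that
\begin{equation}\label{lip}
|r(G,p)-r(H,p)|\le2|G-H|.
\end{equation}
Nash's map $\psi_G:\bP\to\bP$ is given by
\[\psi_G(p)_{ij}=\frac{p_{ij}+v_{ij}(G,p)}{1+\sum_kv_{ik}(G,p)}.\]
Both $r$ and $\psi$ are uniformly continuous in $(G,p)$ on bounded sets, and their restrictions to algebraic arguments are semialgebraic. For $H\in\A^M$ let $N(H)$ be the set of equilibria of $H$ in $\bP_\A$. It is the set of fixed points of $\psi_H$ in $\bP_\A$, since the argument of \cite{nash} uses only finitely many comparisons in the ordered field.

\begin{defn}[Arc-free games]
A game $G\in\R^M$ is \emph{arc-free} if, for every uniformly continuous map $\gamma$ from the real interval $[0,1]$ to $\bP$ with $\gamma(0)\ne\gamma(1)$, there is $t$ with $r(G,\gamma(t))>0$.
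\end{defn}

\begin{defn}[Classes of games]\label{member}
A \emph{class} is a nonempty semialgebraic set $C\subset\A^M$. A game $G\in\R^M$ is a \emph{$C$-game} if $\rho(G,B)>0$ for every closed bounded semialgebraic set $B$ disjoint from $C$.
\end{defn}

Classically, the $C$-games are exactly the real games that satisfy the formula defining $C$. This follows from transfer between $\A$ and $\R$, because the complement is a countable union of sets of the form $\{f=0,\ g_j\ge1/k\text{ for all }j,\ |H|\le k\}$.

Constructively, the definition is independent of the formula and includes membership in the usual sense. Indeed, suppose that $G$ satisfies finitely many polynomial conditions $f_i\ge0$, $g_j>0$ over $\A$ whose algebraic solutions all lie in $C$. Choose a rational $c>0$ below all the $g_j(G)$. The function $\max_{i,j}(0,-f_i,c-g_j)$ vanishes at $G$, and by (A2) it has a positive lower bound on any $B$ as above. Hence $\rho(G,B)>0$.

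\begin{defn}[Essential equilibria of order $k$]
For a class $C$, let $E_0,E_1,\dots$ be the derived correspondences \eqref{derive} of the restriction of $N$ to $C$, with $K=\bP_\A$. The points of $E_k(H)$ are the equilibria of $H$ that are \emph{essential of order $k$} relative to $C$.
\end{defn}

Thus an equilibrium has order $k+1$ if all nearby games in the class have a nearby equilibrium of order $k$. Order $1$ relative to all games is the notion of \cite{wj}. From now on $\omega_k$ refers to the $E_k$.

We use two results of constructive analysis.
\begin{enumerate}
\item[(B1)] \emph{Bishop's lemma} \cite[Proposition 3.1.1]{bv}. If $Y$ is an inhabited complete located subset of a metric space and $x$ is a point of the space, there is $y\in Y$ such that $x\ne y$ implies that $x$ has positive distance from $Y$.
\item[(B2)] If $f:\bP\to\bP$ is uniformly continuous and $\eta>0$, there is $x$ with $|f(x)-x|<\eta$. For a simplex this follows from Sperner's lemma \cite{dalen}. For $\bP$, compose $f$ with the Euclidean projection onto $\bP$ from a simplex containing it.
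\end{enumerate}

Let $C_{\rm fin}$ be the set of $H\in\A^M$ for which $N(H)$ is finite. It is semialgebraic by (A1), and it contains the games in which each player has a strictly dominant strategy. The next two lemmas concern this class. In the first, induction on dimension replaces the fan theorem.

\begin{lem}\label{apart}
Every arc-free game is a $C_{\rm fin}$-game.
\end{lem}
\begin{proof}
Let $G$ be arc-free, and let $B$ be a closed bounded semialgebraic set disjoint from $C_{\rm fin}$. We prove $\rho(G,B)>0$ by induction on $\dim B$. The empty set is trivial. Otherwise apply Lemma \ref{generic}(2) to $N$ on $B$, obtaining $Z\subset B$ and $\gamma$. By the induction hypothesis there is a rational $c>0$ with $\rho(G,Z)>2c$. Put
\[B'=\{H\in B:\ \rho(H,Z)\ge c\}.\]
Every $H\in B\setminus B'$ satisfies $|G-H|>c$. So it remains to prove $\rho(G,B')>0$ when $B'$ is nonempty.

The set $B'$ is closed, bounded and disjoint from $Z$. By (A2), $\gamma$ is uniformly continuous on $B'\times[0,1]$, and $|\gamma(H,0)-\gamma(H,1)|\ge\eta$ on $B'$ for some $\eta>0$. Extend $\gamma$ by uniform continuity to $H\in\widehat{B'}$ and real $t\in[0,1]$. The inequality and the identity $r(H,\gamma(H,t))=0$ remain valid.

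Choose $H\in\widehat{B'}$ for $G$ by (B1). The path $\gamma(H,\cdot)$ has distinct endpoints, so there is $t$ with $r(G,\gamma(H,t))>0$. By \eqref{lip}, $G\ne H$. The choice of $H$ now gives $\rho(G,B')>0$.
\end{proof}

\begin{lem}\label{remove}
Relative to $C_{\rm fin}$, the set $E_k(H)$ is nonempty for all $k$ and all $H\in C_{\rm fin}$.
\end{lem}
\begin{proof}
We prove the following by induction on $k$. All balls are taken in $\bP_\A$.
\begin{quote}
Let $H\in C_{\rm fin}$ and $p\in N(H)\setminus E_k(H)$. Let $\varepsilon>0$ be rational, and suppose that $p$ is the only point $x\in N(H)$ with $|x-p|\le\varepsilon$. Then some continuous semialgebraic map $f:\bP_\A\to\bP_\A$ agrees with $\psi_H$ for $|x-p|\ge\varepsilon$ and has no fixed point with $|x-p|\le\varepsilon$.
\end{quote}
For $k=0$ there is no such $p$. Assume the statement for $k$, and let $H,p,\varepsilon$ satisfy its hypotheses for $k+1$. Choose a rational $b$ with $0<b<\min(\varepsilon,\omega_k(H,p))$. By (A2) there is $\eta>0$ such that $|\psi_H(x)-x|\ge\eta$ on the shell
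\[S=\{x:\ b\le|x-p|\le\varepsilon\}.\]
There are games $H'\in C_{\rm fin}$ arbitrarily close to $H$ with $\rho(p,E_k(H'))>b$. Take one for which $|\psi_{H'}-\psi_H|<\eta$ everywhere.

The game $H'$ has no equilibrium in $S$. It has finitely many with $|x-p|<b$, and none of these lies in $E_k(H')$. Surround them by disjoint closed balls inside $\{|x-p|<b\}$, and alter $\psi_{H'}$ on each ball by the induction hypothesis. The resulting map $f'$ is continuous and semialgebraic, equals $\psi_{H'}$ for $|x-p|\ge b$, and has no fixed point with $|x-p|\le b$. Put
\[\lambda(x)=\min\Bigl(1,\max\Bigl(0,\frac{\varepsilon-|x-p|}{\varepsilon-b}\Bigr)\Bigr),\qquad f=\lambda f'+(1-\lambda)\psi_H.\]
By convexity, $f$ takes values in $\bP_\A$. It equals $f'$ for $|x-p|\le b$ and $\psi_H$ for $|x-p|\ge\varepsilon$. On $S$ we have $|f-\psi_H|<\eta$, so $f$ has no fixed point there. This completes the induction.

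Suppose that $E_k(H)$ is empty. Altering $\psi_H$ on disjoint balls around all points of $N(H)$ gives a continuous semialgebraic self-map $f$ of $\bP_\A$ without fixed points. By (A2), it extends to a uniformly continuous self-map of $\bP$ for which $|f(x)-x|$ has a positive lower bound. This contradicts (B2). By (A1), $E_k(H)$ has an element.
\end{proof}

For the negative half of our theorem, recall Brouwer's weak continuity principle.
\begin{quote}
\textbf{WC-N.} Suppose that for every $\alpha\in\N^\N$ there is $i\in\N$ with $\Phi(\alpha,i)$. Then for every $\alpha$ there are $i$ and $t$ such that $\Phi(\beta,i)$ holds for all $\beta$ with the same first $t$ terms as $\alpha$.
\end{quote}
Kleene's function realizability shows that the usual formal systems for BISH are consistent with WC-N, even together with Markov's principle and the fan theorem; see \cite{tvd}. Our unprovability statements refer to such systems.

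\begin{thm}\label{main}
Let $C$ be a class of dimension $d$. It is decidable whether
\begin{equation}\label{crit}
E_d(H)\text{ is nonempty for every }H\in C.
\end{equation}
If \eqref{crit} holds, every $C$-game has a Nash equilibrium. If \eqref{crit} fails, WC-N implies that not every $C$-game has a Nash equilibrium.

Consequently, BISH proves that every $C$-game has a Nash equilibrium if and only if \eqref{crit} holds. The same is true of BISH with Markov's principle and the fan theorem.
\end{thm}
\begin{proof}
Condition \eqref{crit} is a first-order sentence that can be computed from a formula for $C$, so it is decidable. Steps (1) and (2) treat the case in which it holds, and steps (3) and (4) the case in which it fails.
\begin{enumerate}
\item Assume \eqref{crit}, and let $G$ be a $C$-game. By a \emph{cube around $G$} we mean a set $\{H'\in\A^M:|H'-H|\le\eta\}$, where the centre $H$ and the radius $\eta$ are rational and $|G-H|<\eta$. Put $\varepsilon_k=2^{1-k}$. We construct cubes $Q_k$ around $G$ of radius at most $\varepsilon_k$, and profiles $p_k\in\bP_\A$, such that $|p_{k+1}-p_k|<\varepsilon_k$ and
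\begin{equation}\label{inv}
\forall H\in C\cap Q_k\ \ \exists q\in E_d(H)\ \ |q-p_k|<\varepsilon_k.
\end{equation}
Since $\bP$ has diameter at most $1$, \eqref{crit} allows any choice of $p_0$ and $Q_0$.

Suppose that $p_k$ and $Q_k$ are given. Call an algebraic $\delta\in(0,1]$ \emph{good} for $H\in\A^M$ if there is $p\in\bP_\A$ with $|p-p_k|<\varepsilon_k$ such that, for every $H'\in C$ with $|H'-H|<\delta$, some $q\in E_d(H')$ satisfies $|q-p|<\varepsilon_{k+1}$. Let $\varphi(H)$ be the supremum of $0$ and the numbers good for $H$.

The function $\varphi$ is semialgebraic. If $\delta$ is good for $H$ and $\delta>|H-H''|$, then $\delta-|H-H''|$ is good for $H''$. So $\varphi$ is $1$-Lipschitz and extends to $\R^M$. It is positive on $C\cap Q_k$: take for $p$ the point supplied by \eqref{inv}, and use the lower semicontinuity of $E_d$ given by Lemma \ref{stable}.

Thus $B=\{H\in Q_k:\varphi(H)=0\}$ is closed, bounded and disjoint from $C$, and so $\rho(G,B)>0$. Choose a cube around $G$ contained in $Q_k\setminus B$. By (A2), $\varphi$ has a positive lower bound on this cube, whence $\varphi(G)>0$.

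Take a rational $\eta$ with $0<\eta<\min(\varepsilon_{k+1},\varphi(G)/2)$. Let $Q_{k+1}$ be a cube around $G$ of radius $\eta$, with centre $H$. Then $\varphi(H)>\eta$, so some $\delta>\eta$ is good for $H$. A profile witnessing this serves as $p_{k+1}$. Dependent choice gives the two sequences.

\item The sequence $(p_k)$ converges to a profile $p$. Each $Q_k$ meets $C$. Indeed, this is decidable, and otherwise Definition \ref{member} would give $\rho(G,Q_k)>0$, which is false. Choose $H_k\in C\cap Q_k$ and, by \eqref{inv}, $q_k\in N(H_k)$ with $|q_k-p_k|<\varepsilon_k$. Then $H_k\to G$ and $q_k\to p$, so
\[r(G,p)=\lim_k r(H_k,q_k)=0.\]
Hence $p$ is a Nash equilibrium of $G$.

\item Now suppose that $E_d(H_*)=\emptyset$ for some $H_*\in C$. Enumerate $C$ as $J_1,J_2,\dots$, allowing repetitions. For $\alpha\in\N^\N$ define games $H^\alpha_s\in C$, starting from $H^\alpha_0=H_*$. Say that $\alpha$ \emph{moves} at step $s$ if it has moved fewer than $d$ times before, $\alpha(s)>0$, and $|J_{\alpha(s)}-H^\alpha_s|\le2^{-s}$. In that case put $H^\alpha_{s+1}=J_{\alpha(s)}$. Otherwise put $H^\alpha_{s+1}=H^\alpha_s$. The limit $G^\alpha$ exists, and $|G^\alpha-H^\alpha_s|\le2^{1-s}$.

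Each $G^\alpha$ is a $C$-game. To see this, let $B$ be a closed bounded semialgebraic set disjoint from $C$, and start with $s=0$. Since $H^\alpha_s\in C$, there is $t>s$ with $2^{1-t}<\rho(H^\alpha_s,B)$. If no move occurs at steps $s,\dots,t-1$, then $H^\alpha_t=H^\alpha_s$ and so $\rho(G^\alpha,B)>0$. If a move occurs, repeat the argument with $t$ in place of $s$. At most $d$ repetitions are possible.

\item Assume WC-N. A finite sequence $\sigma$ of length $s$ determines the moves before step $s$ and the game $H^\alpha_s$ for all its extensions $\alpha$. We call this game the \emph{last game} of $\sigma$. We prove the following for $k=0,\dots,d$.
\begin{quote}
Let $\sigma$ make at most $d-k$ moves and have last game $H$. Let $L\subset\bP_\A$ be closed, semialgebraic and disjoint from $E_k(H)$. Then it is impossible that, for every extension $\alpha$ of $\sigma$, the game $G^\alpha$ has an equilibrium $p$ with $\rho(p,L)=0$.
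\end{quote}
We may assume that $L$ is nonempty. For $k=0$, extend $\sigma$ by zeros, so that $G^\alpha=H$. By (A2), $r(H,\cdot)$ has a positive lower bound on $L$, and hence on $\widehat L$. This proves the statement for $k=0$.

Assume it for some $k<d$, and let $\sigma,H,L$ satisfy the hypotheses for $k+1$. The function $\omega_k(H,\cdot)$ is positive on $L$. By (A2), it exceeds $2\eta$ there for some rational $\eta>0$. Choose a point of $L$ in each cube of a grid of mesh $\eta$ that meets $L$. Call these points $q_1,\dots,q_l$, and put
\[L_i=\{q\in\bP_\A:\ |q-q_i|\le2\eta\}.\]
If $p\in\bP$ and $\rho(p,L)=0$, we can find $i$ with $|p-q_i|<2\eta$, and then $\rho(p,L_i)=0$.

Suppose that $G^\alpha$ has an equilibrium in $\widehat L$ for every extension $\alpha$ of $\sigma$. Apply WC-N to the tails of these extensions, at the zero tail. We obtain an index $i$ and a sequence $\tau$, consisting of $\sigma$ followed by finitely many zeros, such that $G^\alpha$ has an equilibrium in $\widehat{L_i}$ for every extension $\alpha$ of $\tau$.

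Let $t$ be the length of $\tau$. Since $\omega_k(H,q_i)>2\eta$, there is $j\ge1$ with
\[|J_j-H|<2^{-t},\qquad \rho(q_i,E_k(J_j))>2\eta.\]
The sequence $\tau$ followed by $j$ makes at most $d-k$ moves and has last game $J_j$. Moreover $L_i\cap E_k(J_j)=\emptyset$. This contradicts the statement for $k$ and completes the induction.

Finally take $k=d$, the empty sequence $\sigma$, and $L=\bP_\A$. It follows that not all the $C$-games $G^\alpha$ have equilibria.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{arc}
Every arc-free finite strategic game with real payoffs has a Nash equilibrium.
\end{thm}
\begin{proof}
By Lemma \ref{apart} the game is a $C_{\rm fin}$-game, and by Lemma \ref{remove} this class satisfies \eqref{crit}. Apply Theorem \ref{main}.
\end{proof}

We recall the hypothesis of \cite[Definition 4]{tanaka}, read as it is used in the proof there. Its main clause asks, for all small $\varepsilon>0$, for a covering of $\bP$ by finitely many totally bounded sets $T$ of diameter at most $\varepsilon$ such that, for all sequences $(p_k)$ and $(q_k)$ in one set $T$,
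\begin{equation}\label{sln}
r(G,p_k)\to0\ \text{ and }\ r(G,q_k)\to0\quad\Longrightarrow\quad|p_k-q_k|\to0.
\end{equation}
The other clauses ask for such coverings of the faces of $\bP$, and for positive regret at the boundary points chosen to represent the vertices of a simplex. Markov's principle says that a real $a\ge0$ is positive if $a=0$ is impossible.

\begin{cor}\label{tan}
Under each of the following assumptions, $G$ is arc-free and so has a Nash equilibrium.
\begin{enumerate}
\item Every infinite sequence of pairwise distinct profiles has a term with positive regret.
\item $\bP$ is a union of finitely many sets such that $r(G,p)+r(G,q)>0$ whenever $p\ne q$ lie in the same set.
\item The main clause of sequential local non-constancy holds, and so does Markov's principle.
\end{enumerate}
\end{cor}
\begin{proof}
Under (3), let $p\neq q$ lie in the same set $T$. Constant sequences in \eqref{sln} show that $r(G,p)+r(G,q)=0$ is impossible. So (2) holds. The pigeonhole principle shows that (2) implies (1).

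Assume (1), and let $\gamma$ be a path with distinct endpoints. Some coordinate of $\gamma$ has distinct values at $0$ and $1$. Between these values choose a sequence of pairwise disjoint nondegenerate closed rational intervals. By the approximate intermediate value theorem, the coordinate takes a value in each of them. This gives a sequence of pairwise distinct profiles on $\gamma$, one of which has positive regret.
\end{proof}

With a single set, (2) is the case of at most one equilibrium. The next corollary admits continua of equilibria. It is a statement about provability for each fixed format, and we may verify \eqref{crit} classically because that condition is decidable.

We use the fixed point index of $\psi_H$; see \cite{mcl}. The real equilibrium set of $H$ has finitely many connected components. Each has an integer index, and the indices sum to $1$. If a relatively open set $U\subset\bP$ has no equilibrium on its relative boundary, the same is true for nearby games, and the sum of the indices of the components in $U$ is unchanged.

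\begin{cor}\label{index}
Fix a format and an integer $l\ge2$. Let $C_l$ consist of those $H\in\A^M$ for which every component of the real equilibrium set with more than one point has index divisible by $l$. Then $C_l$ is a class, and BISH proves that every $C_l$-game has a Nash equilibrium.
\end{cor}
\begin{proof}
We argue classically. By Hardt's triviality theorem \cite[Chapter 9]{bpr}, applied over $\A$ and transferred to $\R$, the space $\R^M$ has a partition into finitely many connected sets $D$, definable over $\A$, with the following property. Over $D$, the real equilibrium graph is homeomorphic to the product of $D$ with a compact fibre, by a map that preserves the game.

Each component of the fibre therefore gives a component of equilibria that varies continuously with the game in $D$. Locally it stays in an isolating neighbourhood that the other components avoid. So its index is locally constant, and hence constant on $D$. Whether it is a single point is also constant on $D$. Thus $C_l$ consists of the algebraic points of a union of sets $D$. It contains $C_{\rm fin}$, so it is a class.

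For $H\in C_l$, let $F(H)$ be the set of isolated equilibria whose index is not divisible by $l$. These points are algebraic, being isolated points of a set definable over $\A$. The set $F(H)$ is nonempty because the indices sum to $1$.

Let $p\in F(H)$, and let $U$ be a small open ball around $p$ whose closure contains no other equilibrium. Every $H'\in C_l$ near $H$ has a component in $U$ whose index is not divisible by $l$. By the definition of $C_l$, this component is a point of $F(H')$. So $F$ is lower semicontinuous on $C_l$, and $F(H)\subset E_k(H)$ for all $k$.

Hence \eqref{crit} is true. The decision procedure of (A1) confirms it by a finite computation, and Theorem \ref{main} applies.
\end{proof}

We end with two examples that mark the limits of these results. In the first there are three players with two strategies each. Player 1 receives a real number $a$ from the first strategy and $0$ from the second. Players 2 and 3 play matching pennies with stakes $\pm1$. Call this game $G_a$, and let $x,y,z$ be the probabilities of the first strategies. The gains of player 1 are $\max(a(1-x),0)$ and $\max(-ax,0)$. The largest gains of players 2 and 3 add up to $|2y-1|+|2z-1|$, so
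\begin{equation}\label{pennies}
r(G_a,(x,y,z))\ge|y-\tfrac12|+|z-\tfrac12|.
\end{equation}
An equilibrium has $x<1$ or $x>0$, and accordingly $a\le0$ or $a\ge0$. Thus existence for all $a$ implies LLPO, although regret is positive everywhere off one fixed segment. In particular, the hypothesis of Theorem \ref{arc} cannot be weakened to density of the profiles with positive regret. The same game shows why Corollary \ref{tan}(3) needs an added principle.

\begin{prop}\label{literal}
If every game with sequentially locally non-constant payoff functions has a Nash equilibrium, then for every real $a$,
\begin{equation}\label{delta}
\bigl[(a\le0\Rightarrow a<0)\text{ and }(a\ge0\Rightarrow a>0)\bigr]\ \Longrightarrow\ (a<0\text{ or }a>0).
\end{equation}
\end{prop}
\begin{proof}
Let $a$ satisfy the premise, and let $T\subset[0,1]^3$ be a rational box of diameter less than $1$, possibly contained in a face. On $T$, either $x$ is bounded away from $1$ or $x$ is bounded away from $0$.

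In the first case, a sequence in $T$ whose regret in $G_a$ tends to $0$ forces $a\le0$, and hence $a<0$. By the formulas for the gains and \eqref{pennies}, the sequence converges to $(0,\frac12,\frac12)$. In the second case, every such sequence converges to $(1,\frac12,\frac12)$ in the same way. So \eqref{sln} holds on $T$.

The cube and its faces are covered by finitely many overlapping boxes of this kind, of any prescribed small diameter. The boundary points representing the vertices of the simplex can be chosen off the segment $y=z=\frac12$. Hence $G_a$ is sequentially locally non-constant. An equilibrium gives $a\le0$ or $a\ge0$, and the premise makes the inequality strict.
\end{proof}

The Appendix shows that \eqref{delta} is underivable in intuitionistic arithmetic of all finite types with choice and dependent choice. Our second example shows that the order $d$ in Theorem \ref{main} is optimal, already for two players.

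\begin{prop}\label{sharp}
For every $d\ge1$ there is a $d$-dimensional class $C$ of $(d+1)\times2$ games such that $E_{d-1}$ has nonempty values and $E_d$ has an empty value. Nash's theorem is provable in BISH for every subclass of $C$ of dimension less than $d$, but not for $C$.
\end{prop}
\begin{proof}
Identify the mixed strategies of player 1 affinely with the points $x$ of a rational $d$-simplex that contains $[-1,1]^d$ in its interior. Player 2 chooses $1$ or $-1$, and we identify a mixed strategy with its mean $w$. Let $e_1,\dots,e_d$ be the unit vectors, and put
\[\Theta=\{t\in\A^d:\ 1\ge|t_1|\ge\dots\ge|t_d|\}.\]
With $t_0=1$ and $\operatorname{sgn}0=0$, define affine functions by
\[y^t_0(x)=1,\qquad y^t_k(x)=x_k-\operatorname{sgn}(t_k)\,t_{k-1}\,y^t_{k-1}(x)\quad(1\le k\le d).\]
The function $y^t_k$ involves only the first $k$ coordinates of $t$ and $x$, and $|y^t_k(0)|\le1$. Let $H_t$ be the game with payoffs
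\[\pi_1=-w|t_d|\,y^t_d(x),\qquad \pi_2=w|t_d|\,y^t_d(x)+t\cdot x.\]
The map $t\mapsto H_t$ is semialgebraic. It is continuous where $t_d\ne0$ because all signs are locally constant there, and where $t_d=0$ because $y^t_d$ is uniformly bounded. Its inverse is continuous because $\pi_1+\pi_2=t\cdot x$. So $C=\{H_t:t\in\Theta\}$ is a class of dimension $d$, and we may compute the $E_k$ over $\Theta$.

The term $t\cdot x$ does not affect best responses. If $t_d=0$, every profile is an equilibrium. If $t_d\ne0$, then $y^t_d$ takes both signs on the simplex, since it is nonconstant and vanishes at the interior point $-y^t_d(0)e_d$. The equilibria are then exactly the profiles with $y^t_d(x)=0$ and $w=0$.
\begin{enumerate}
\item We show by downward induction on $k$ that, if $t$ has exactly $k$ nonzero coordinates, then $y^t_k(x)=0$ for all $(x,w)\in E_{d-k}(H_t)$. The case $k=d$ was just noted. For $k<d$ and small $s>0$, the points $t\pm se_{k+1}$ lie in $\Theta$, and
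\[y^{t\pm se_{k+1}}_{k+1}(x)=x_{k+1}\mp t_ky^t_k(x).\]
These two functions do not depend on $s$. Letting $s\to0$ and using the induction hypothesis, we see that both vanish on $E_{d-k}(H_t)$. Since $t_k\ne0$, so does $y^t_k$. For $k=0$ this says that $E_d(H_0)$ is empty.

\item For $1\le k\le d$ put $z_k(t)=-y^t_k(0)e_k$. Then $|z_k(t)|\le|t_{k-1}|$, and $y^t_j(z_k(t))=0$ for all $j\ge k$. So $(z_k(t),0)$ is an equilibrium of $H_t$. It is continuous in $t$ on the relatively open set $\{t_k\ne0\}$, and therefore lies in every $E_j(H_t)$ there. Taking $k=1$ shows that $E_{d-1}(H_t)$ is nonempty for $t\ne0$.

\item We show by downward induction on $k\ge1$ that $(0,0)\in E_{d-k}(H_t)$ whenever $t_k=0$. This is clear for $k=d$. Suppose that it holds for some $k\ge2$, and let $t_{k-1}=0$. For $t'\in\Theta$, the set $E_{d-k}(H_{t'})$ contains $(0,0)$ if $t'_k=0$, and it contains $(z_k(t'),0)$ otherwise. As $t'\to t$ we have $|z_k(t')|\le|t'_{k-1}|\to0$. Hence $(0,0)\in E_{d-k+1}(H_t)$. The case $k=1$ shows that $E_{d-1}(H_0)$ is nonempty.
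\end{enumerate}
Passing to a subclass can only enlarge the sets $E_k(H)$. So every subclass of dimension less than $d$ satisfies \eqref{crit}, while $C$ does not. Theorem \ref{main} gives the last assertion.
\end{proof}

\section{Concluding Remarks}
Two questions remain open here.
\begin{enumerate}
\item When \eqref{crit} fails, Theorem \ref{main} shows that the existence statement is not constructive, but it does not identify an equivalent omniscience principle. Which principles occur for classes of a given dimension?
\item The literal statement of \cite{tanaka} follows from Markov's principle and implies \eqref{delta}. Is it equivalent to \eqref{delta} over BISH?
\end{enumerate}

\appendix
\section{Underivability of the principle in Proposition \ref{literal}}
Principle \eqref{delta} is a form of excluded middle for $\Delta^0_1$ statements. Principles of this kind are studied in \cite{fin}. We include a standard argument, in a classical metatheory, showing that it is not derivable in $\mathrm{HA}^\omega+\mathrm{AC}+\mathrm{RDC}$. This is intuitionistic arithmetic of all finite types with choice and relativized dependent choice.

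Let $A_e$ and $B_e$ be the $\Sigma_1$ sentences saying that the $e$-th Turing machine halts on input $e$ with output $0$ and $1$, respectively. There is an $e$ for which Peano arithmetic PA refutes neither sentence. Otherwise a search through proofs would separate the recursively inseparable sets $\{e:A_e\}$ and $\{e:B_e\}$. Fix such an $e$ and write $A$ and $B$. The two sentences are provably incompatible. Both are false, since PA proves every true $\Sigma_1$ sentence.

Define a real number $a$ as the sum of the series whose $s$-th term is $2^{-s}$ or $-2^{-s}$ if the machine halts at step $s$ with output $0$ or $1$, respectively, and is $0$ otherwise. Provably, $a>0$ is equivalent to $A$, and $a<0$ is equivalent to $B$. So \eqref{delta} yields
\begin{equation}\label{arith}
(\neg A\to B)\wedge(\neg B\to A)\ \to\ A\vee B.
\end{equation}
By Goodman's theorem \cite{goodman}, $\mathrm{HA}^\omega+\mathrm{AC}+\mathrm{RDC}$ is conservative over Heyting arithmetic HA. It is therefore enough to show that HA does not prove \eqref{arith}.

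Form a Kripke model with the standard model at the root and two leaves, one a model of $\mathrm{PA}+A$ and the other a model of $\mathrm{PA}+B$. By Smory\'nski's theorem \cite{smor}, placing the standard model below a disjoint union of Kripke models of HA gives a Kripke model of HA. The only node that forces $\neg A$ is the second leaf, and it forces $B$. The only node that forces $\neg B$ is the first leaf, and it forces $A$. So the root forces the premise of \eqref{arith}. It forces neither $A$ nor $B$, since these are false $\Sigma_1$ sentences. Hence HA does not prove \eqref{arith}.

\begin{thebibliography}{99}
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, second edition, Springer, 2006.
\bibitem{bbs} J. Berger, D. Bridges and P. Schuster, The fan theorem and unique existence of maxima, \emph{J. Symbolic Logic} 71 (2006), 713--720.
\bibitem{bs} J. Berger and G. Svindland, On Farkas' lemma and related propositions in BISH, arXiv:2101.03424.
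\bibitem{bb} E. Bishop and D. Bridges, \emph{Constructive Analysis}, Springer, 1985.
\bibitem{bh} V. Brattka and P. Hertling, Continuity and computability of relations, Informatik Berichte 164, FernUniversit\"at Hagen, 1994.
\bibitem{blmp} V. Brattka, S. Le Roux, J. S. Miller and A. Pauly, Connected choice and the Brouwer fixed point theorem, arXiv:1206.4809.
\bibitem{bridges} D. Bridges, First steps in constructive game theory, \emph{Math. Logic Quart.} 50 (2004), 501--506.
\bibitem{bv} D. Bridges and L. V\^{\i}\c{t}\u{a}, \emph{Techniques of Constructive Analysis}, Springer, 2006.
\bibitem{brown} A. L. Brown, Set valued mappings, continuous selections, and metric projections, \emph{J. Approx. Theory} 57 (1989), 48--68.
\bibitem{cp} T. Crook and A. Pauly, The Weihrauch degree of finding Nash equilibria in multiplayer games, arXiv:2109.00972.
\bibitem{dalen} D. van Dalen, Brouwer's $\varepsilon$-fixed point and Sperner's lemma, \emph{Theoret. Comput. Sci.} 412 (2011), 3140--3144.
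\bibitem{dp} A. Daniilidis and C. H. J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.
\bibitem{fort} M. K. Fort, Jr., Essential and non essential fixed points, \emph{Amer. J. Math.} 72 (1950), 315--322.
\bibitem{fin} M. Fujiwara, H. Ishihara and T. Nemoto, Some principles weaker than Markov's principle, \emph{Arch. Math. Logic} 54 (2015), 861--870.
\bibitem{goodman} N. D. Goodman, Relativized realizability in intuitionistic arithmetic of all finite types, \emph{J. Symbolic Logic} 43 (1978), 23--44.
\bibitem{hend} M. Hendtlass, Kakutani's fixed point theorem in constructive mathematics, arXiv:1611.02531.
\bibitem{mcl} A. McLennan, \emph{Advanced Fixed Point Theory for Economics}, Springer, 2018.
\bibitem{nash} J. Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951), 286--295.
\bibitem{pauly} A. Pauly, How incomputable is finding Nash equilibria?, \emph{J. Universal Comput. Sci.} 16 (2010), 2686--2710.
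\bibitem{pz} A. Pauly and M. Ziegler, Relative computability and uniform continuity of relations, arXiv:1105.3050.
\bibitem{smor} C. Smory\'nski, Applications of Kripke models, in A. S. Troelstra (ed.), \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}, Lecture Notes in Math. 344, Springer, 1973.
\bibitem{tanaka} Y. Tanaka, Constructive proof of the existence of Nash equilibrium in a finite strategic game with sequentially locally non-constant payoff functions by Sperner's lemma, arXiv:1103.1980.
\bibitem{tvd} A. S. Troelstra and D. van Dalen, \emph{Constructivism in Mathematics}, two volumes, North-Holland, 1988.
\bibitem{wj} W.-T. Wu and J.-H. Jiang, Essential equilibrium points of $n$-person non-cooperative games, \emph{Sci. Sinica} 11 (1962), 1307--1322.
\end{thebibliography}
\end{document}
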